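# A Short Proof of Two-Point Concentration for Submatrices of Ones in a Random Binary Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun and Nobel showed that the size of the largest square submatrix of 1s in an $n\times n$ Bernoulli matrix lies, eventually almost surely, between $s(n)-1-\epsilon$ and $s(n)+\epsilon$, where $s(n)$ is an explicit first moment threshold. We give a short, self-contained proof of this theorem. A single inequality bounds all partial overlaps in the second moment, with no division into ranges and no asymptotic estimates. The resulting probability bound holds for every matrix size, submatrix size and Bernoulli parameter. The same argument sharpens the corresponding result of Sun and Nobel for non-square matrices.

## 1 Introduction

Binary data, such as records of purchases or of genetic variants, are often searched for a group of samples that share a group of features. Such a pattern is a submatrix of 1s in the data matrix. To judge whether it is meaningful, one needs to know how large a submatrix of 1s can be produced by chance.

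Sun and Nobel [9] answered this question for matrices with independent Bernoulli entries. Their main result, Theorem 1 of [9], confines the size of the largest square submatrix of 1s to an explicit interval of length $1+2\epsilon$. The upper bound is a first moment estimate. The lower bound is a second moment estimate, and its difficulty lies in a sum over all the ways in which two submatrices can overlap.

Sums of this kind are usually divided into ranges of small and large overlap, each needing its own estimate. Here we use one parameter that measures the distance of an overlap from both extremes, and bound each term by the corresponding power of a fixed small number. The proof uses only the inequalities of Markov and Chebyshev, the first Borel–Cantelli lemma, and the estimate $\ln k!=k\ln(k/e)+O(\ln k)$. No result of [9] is assumed.

### 1.1 Overview

Section 2 fixes notation. Section 3 states the main theorem and compares its proof with earlier arguments, and Section 4 states an extension to non-square matrices. The complete proof of the main theorem occupies Sections 5 and 6. The extension is proved in Section 7.

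## 2 Motivation and Background

Write $[n]=\{1,\dots,n\}$. A submatrix of an $m\times n$ matrix is specified by a row set $A\subseteq[m]$ and a column set $B\subseteq[n]$, which need not be contiguous. If a binary matrix is read as the adjacency matrix of a bipartite graph, its $k\times k$ submatrices of 1s are the bicliques with $k$ vertices on each side.

This picture suggests the parameter used below. Suppose that two such bicliques share $i$ rows and $j$ columns. In either biclique, the number of edges between shared and unshared vertices is

$$i(k-j)+j(k-i).$$

This cut is empty when nothing is shared and when everything is shared. In every other case it has at least $k$ edges. We will see that each edge of the cut reduces our bound on the overlap by a factor of about $p^{1/2}$, where $p$ is the probability of a 1.

## 3 Largest Submatrices of 1s: Square Case

**Definition:** Fix $p\in(0,1)$ and put $b=p^{-1}$. Let $Z=\{z_{i,j}:i,j\ge1\}$ have independent Bernoulli$(p)$ entries, and let $Z_n$ be its restriction to $[n]\times[n]$. Denote by $M(Z_n)$ the side length of the largest square submatrix of 1s in $Z_n$, or $0$ if there is none.

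Let $U_k$ count the $k\times k$ submatrices of 1s in $Z_n$. Then $M(Z_n)\ge k$ exactly when $U_k\ge 1$, so Markov's inequality gives

$$P(M(Z_n)\ge k)\;\le\;\mu_n(k)\;:=\;EU_k\;=\;\binom nk^2p^{k^2}. \tag{1}$$

The threshold in [9] is defined through the Stirling approximation to $\mu_n(k)^{1/2}$, namely

$$\phi_n(t)=(2\pi)^{-\frac12}\,n^{n+\frac12}\,t^{-t-\frac12}\,(n-t)^{-(n-t)-\frac12}\,p^{t^2/2},\qquad 0<t<n.$$

The first lemma says that $\mu_n(k)$ changes from exponentially large to exponentially small as $k$ crosses this threshold. Put $\delta_n=\ln\ln n/\ln n$.

**Lemma 1.** *For all large $n$, the equation $\phi_n(t)=1$ has exactly one root $s(n)$ in $(\log_b n,\,2\log_b n)$. Uniformly over integers $k$ with $|k-s(n)|\le2$,*

$$\frac1k\log_b\mu_n(k)\;=\;s(n)-k+O(\delta_n).$$

The key step is the following converse to (1).

**Proposition 1.** *For every $p\in(0,1)$ and all $1\le k\le n$,*

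$$P(M(Z_n)<k)\;\le\;\frac1{\mu_n(k)}+k^6p^{k/2}.$$

The last term does not depend on $n$ and is summable in $k$. The theorem of Sun and Nobel therefore follows directly from the Borel–Cantelli lemma.

**Theorem 1** (Sun and Nobel [9]). *Let $\epsilon>0$. Almost surely, for all sufficiently large $n$,*

$$s(n)-1-\epsilon\;<\;M(Z_n)\;<\;s(n)+\epsilon.$$

The use of first and second moments for such results goes back to the work of Bollobás and Erdős [5] and Matula [8] on cliques; see also Bollobás [4]. We keep that framework. We also keep the device, used in [5] and [9], of applying the Borel–Cantelli lemma over $k$ rather than $n$.

The argument in [9] is the only earlier proof of Theorem 1 known to us. It reduces the variance to a single sum and studies ratios of consecutive terms in three ranges, using differentiation to prove log-convexity in the middle range (Lemma 4 of [9]). This estimate requires $n$ to lie in a window depending on $k$. The endpoints and spacing of the windows must then be estimated (Lemma 3 of [9]), and values of $n$ between windows are treated separately. Proposition 1 removes all of these steps.

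Later second moment arguments for related problems also divide the overlaps into ranges. Alon, Bohman and Huang [2] use two ranges when counting induced bipartite subgraphs. Biró *et al.* [3, Lemma 3.5] estimate the same double sum as ours, for $p$ near one, by a case analysis. Together with Talagrand's inequality, this gives the size of the largest balanced biclique to first order. Dhawan, Kızıldağ and Maitra [7] obtain first order results for fixed $p$ and general aspect ratios, and Dawande *et al.* [6] gave earlier bounds in the square case. Recently Akhmejanova and Kozhevnikov [1] proved two-point concentration in probability for many classes of sparse induced subgraphs of a random graph. Their proof uses three overlap ranges and locates the two values to first order.

Two ingredients of our estimate are familiar. The hypergeometric bound (5) below is standard, and appears for example in [1, Lemma 5]. Edge boundaries are an established way to control subgraphs of a regular graph, as in Zhukovskii [10]. The simplification here is that one cut controls both the probability of an overlap and the number of ways to choose it, which gives the single estimate (7).

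## 4 Non-Square Matrices

The method does not depend on the symmetry between rows and columns. The results of this section are not needed for Theorem 1. Let $Z(m,n)$ be the restriction of $Z$ to $[m]\times[n]$.

**Proposition 2.** *Let $1\le k\le h\le m$ and $k\le n$. Put $\mu=\binom mh\binom nkp^{hk}$ and $N=\min\{\binom mh,\binom nk\}$. Then*

$$P\big(Z(m,n)\text{ has no }h\times k\text{ submatrix of 1s}\big)\;\le\;\frac1\mu+h^6N^{-1/h}.$$

**Definition:** For $\alpha>0$ and $\beta\ge1$, let $M_n(Z:\alpha,\beta)$ be the greatest $k$ for which a $\lceil\beta k\rceil\times k$ submatrix of 1s occurs in $Z(\lceil\alpha n\rceil,n)$. With $\gamma=1+\beta^{-1}$, put

$$s(n,\alpha,\beta)=\gamma\log_b\frac{en}{\gamma\log_b n}+\log_b\frac\alpha\beta .$$

**Theorem 2.** *Let $c_\beta=0$ if $\beta$ is an integer, and $c_\beta=1/(\beta(\beta+1))$ otherwise. For each $\epsilon>0$, almost surely, for all sufficiently large $n$,*

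$$s(n,\alpha,\beta)-1-c_\beta-\epsilon\;<\;M_n(Z:\alpha,\beta)\;<\;s(n,\alpha,\beta)+\epsilon.$$

Up to a term $o(1)$, the function $s(n,\alpha,\beta)$ is the threshold in equation (7) of [9]. Since $c_\beta\le1/2$, Theorem 2 sharpens Theorem 3 of [9], which bounds the distance from this threshold by $5/2$.

## 5 Proofs of Preliminary Results

### 5.1 Proof of Lemma 1

Put $\ell=\log_b n$ and $g(t)=2\log_b(en/t)-t$. We may write

$$\phi_n(t)=\big(2\pi t(1-t/n)\big)^{-1/2}\,(n/t)^t\,(1-t/n)^{-(n-t)}\,p^{t^2/2}.$$

For real $t$ and integer $k$ in $[\ell/2,3\ell]$, we have $-(n-t)\ln(1-t/n)=t+O(t^2/n)$ and $\ln\binom nk=k\ln n-\ln k!+O(k^2/n)$. Hence, uniformly in this range,

$$\frac2t\log_b\phi_n(t)=g(t)+O(\delta_n)\qquad\text{and}\qquad\frac1k\log_b\mu_n(k)=g(k)+O(\delta_n). \tag{2}$$

Since $g(\ell)\to\infty$ and $g(2\ell)\to-\infty$, the equation $\phi_n(t)=1$ has a root $s\in(\ell,2\ell)$ when $n$ is large. It is the only root in that interval, because there

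$$(\ln\phi_n)'(t)=\Big(\ln\frac{n-t}{t}-t\ln b\Big)+\Big(\frac1{2(n-t)}-\frac1{2t}\Big)$$

is a sum of two negative terms. Finally, (2) gives $g(s)=O(\delta_n)$, so for $|k-s|\le2$,

$$g(k)=g(s)+(s-k)+2\log_b(s/k)=s-k+O(\delta_n).$$

The second estimate in (2) completes the proof. ■

### 5.2 Proof of Proposition 1

Put $\mu=\mu_n(k)$ and $\theta=k^4p^{k/2}$. We may assume that

$$\mu\ge1\qquad\text{and}\qquad\theta\le1, \tag{3}$$

as otherwise the asserted bound exceeds one.

Let $\pi_i=\binom ki\binom{n-k}{k-i}\big/\binom nk$ be the probability that two independent uniform $k$-subsets of $[n]$ have exactly $i$ common elements. Two $k\times k$ submatrices sharing $i$ rows and $j$ columns both consist of 1s with probability $p^{2k^2-ij}$. By Chebyshev's inequality,

$$P(U_k=0)\;\le\;\frac{\operatorname{Var}U_k}{\mu^2}\;=\;\sum_{i,j=0}^k\pi_i\pi_j\,(p^{-ij}-1)\;\le\;\sum_{i,j=1}^k\pi_i\pi_j\,p^{-ij}. \tag{4}$$

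In the last sum, the term $i=j=k$ equals $1/\mu$. It suffices to show that every other term is at most $\theta$.

The identity $\binom nk\binom ki=\binom ni\binom{n-i}{k-i}$ gives

$$\pi_i\;\le\;\binom ki\binom{n-i}{k-i}\Big/\binom nk\;=\;\binom ki^2\Big/\binom ni. \tag{5}$$

Now $\binom ni^{1/i}$ is the geometric mean of the first $i$ terms of the decreasing sequence $\frac n1,\frac{n-1}2,\frac{n-2}3,\dots$, so it is at least $\binom nk^{1/k}$. Using this and then $\mu\ge1$, we obtain

$$\pi_i\;\le\;\binom ki^2\binom nk^{-i/k}\;\le\;\binom ki^2p^{ki/2}. \tag{6}$$

Define

$$d\;=\;\frac{i(k-j)+j(k-i)}{k}\;=\;i+j-\frac{2ij}k.$$

The first expression shows that $d$ is a weighted average of $i$ and $k-i$, and also of $j$ and $k-j$. Thus $d\ge\min(i,k-i)$ and $d\ge\min(j,k-j)$, so both $\binom ki$ and $\binom kj$ are at most $k^d$. By (6),

$$\pi_i\pi_j\,p^{-ij}\;\le\;k^{4d}\,p^{k(i+j)/2-ij}\;=\;k^{4d}p^{kd/2}\;=\;\theta^{\,d}. \tag{7}$$

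Unless $i=j=k$, one of $i,j$ lies in $\{1,\dots,k-1\}$. Then $d\ge1$, and $\theta^d\le\theta$ by (3). ■

## 6 Proof of Theorem 1

For fixed $k\ge2$, the mean $\mu_n(k)$ vanishes when $n<k$, is non-decreasing in $n$, and tends to infinity. Let $u_k$ be the largest $n$ with $\mu_n(k)\le k^{-2}$, and let $v_k$ be the smallest $n$ with $\mu_n(k)\ge k^2$. By (1) and Proposition 1,

$$P(M(Z_{u_k})\ge k)+P(M(Z_{v_k})<k)\;\le\;2k^{-2}+k^6p^{k/2}.$$

The right side is summable, and $M(Z_n)$ is non-decreasing in $n$. By the Borel–Cantelli lemma, almost surely the following holds for all sufficiently large $k$ and every $n$:

$$\mu_n(k)\le k^{-2}\ \Longrightarrow\ M(Z_n)<k,\qquad\quad\mu_n(k)\ge k^2\ \Longrightarrow\ M(Z_n)\ge k. \tag{8}$$

We may assume that $\epsilon<1$. Put $k_-=\lfloor s(n)-\epsilon\rfloor$ and $k_+=\lceil s(n)+\epsilon\rceil$, both of which tend to infinity with $n$. By Lemma 1, for large $n$,

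$$\mu_n(k_-)\ge b^{\epsilon k_-/2}\ge k_-^2\qquad\text{and}\qquad\mu_n(k_+)\le b^{-\epsilon k_+/2}\le k_+^{-2}.$$

Therefore (8) shows that, almost surely, for all large $n$,

$$s(n)-1-\epsilon\;<\;k_-\;\le\;M(Z_n)\;\le\;k_+-1\;<\;s(n)+\epsilon.\qquad\blacksquare$$

**Remark:** Since $(\log_b k_\pm)/k_\pm=O(\delta_n)$, the same proof applies with $\epsilon$ replaced by $C\ln\ln n/\ln n$, for a sufficiently large constant $C=C(p)$.

## 7 Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2:** Put $N_1=\binom mh$, $N_2=\binom nk$ and $\theta=h^4N^{-1/h}$. As before, assume that $\mu\ge1$ and $\theta\le1$. Let $\pi_i$ and $\pi_j'$ be the overlap probabilities for $h$-subsets of $[m]$ and $k$-subsets of $[n]$. As in (4), the probability in question is at most

$$\sum_{i=1}^h\sum_{j=1}^k\pi_i\pi'_j\,p^{-ij},$$

and the term $(i,j)=(h,k)$ equals $1/\mu$.

Write $x=i/h$, $y=j/k$ and $d=h\,[x(1-y)+y(1-x)]$. The bracket is at least $\min(x,1-x)$ and at least $\min(y,1-y)$. As $h\ge k$, it follows that $d\ge\min(i,h-i)$ and $d\ge\min(j,k-j)$. The assumption $\mu\ge1$ gives $p^{-ij}\le(N_1N_2)^{xy}$. By the first inequality in (6), applied to rows and to columns,

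$$\pi_i\pi'_j\,p^{-ij}\;\le\;\binom hi^2\binom kj^2N_1^{-x(1-y)}N_2^{-y(1-x)}\;\le\;h^{4d}N^{-d/h}\;=\;\theta^{\,d}.$$

There are fewer than $h^2$ terms with $(i,j)\ne(h,k)$, and each has $d\ge1$. ■

**Proof of Theorem 2:** Put $m=\lceil\alpha n\rceil$ and $h=\lceil\beta k\rceil$, and now let $\mu_n(k)=\binom mh\binom nkp^{hk}$. Note that $M_n(Z:\alpha,\beta)\ge k$ exactly when $Z(m,n)$ has an $h\times k$ submatrix of 1s.

Suppose that $\mu_n(k)\ge1$. Then $(mn)^h\ge b^{hk}$, so both $m$ and $n$ are at least a constant multiple of $b^{k/2}$. Also

$$N^{1/h}\ge\min\{m/h,\,(n/k)^{k/h}\}\qquad\text{and}\qquad h\le(\beta+1)k.$$

Thus the term $h^6N^{-1/h}$ in Proposition 2 decays exponentially in $k$, uniformly over such $n$. The Borel–Cantelli argument of Section 6 then gives (8) with $M_n(Z:\alpha,\beta)$ in place of $M(Z_n)$.

Write $s=s(n,\alpha,\beta)$ and let $k=s+O(1)$, so that $k\sim\gamma\log_b n$ and $h\sim(\beta+1)\log_b n$. Estimating the binomial coefficients as in Section 5.1, and using $1+k/h=\gamma-(h-\beta k)/(\beta h)$, we find

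$$\begin{aligned}
\frac1h\log_b\mu_n(k)&=\log_b\frac\alpha\beta+\Big(1+\frac kh\Big)\log_b\frac{en}k-k+o(1)\\
&=s-k-\frac{h-\beta k}{\beta(\beta+1)}+o(1).
\end{aligned}$$

The last fraction lies in $[0,c_\beta]$. For large $n$ it follows that $\mu_n(k)\ge k^2$ at $k=\lfloor s-c_\beta-\epsilon\rfloor$, and that $\mu_n(k)\le k^{-2}$ at $k=\lceil s+\epsilon\rceil$. Applying (8) to these two values proves the theorem. ■

## References

[1] M. Akhmejanova and V. Kozhevnikov. Two-point concentration for graph classes admitting sparse vertex deletion. arXiv:2611.00437, 2026.

[2] N. Alon, T. Bohman, and H. Huang. More on the bipartite decomposition of random graphs. arXiv:1409.6165, 2014.

[3] C. Biró, P. Hamburger, H. A. Kierstead, A. Pór, W. T. Trotter, and R. Wang. Random bipartite posets and extremal problems. arXiv:2003.07935, 2020.

[4] B. Bollobás. *Random Graphs*. 2nd ed., Cambridge University Press, 2001.

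[5] B. Bollobás and P. Erdős. Cliques in random graphs. *Mathematical Proceedings of the Cambridge Philosophical Society*, 80: 419–427, 1976.

[6] M. Dawande, P. Keskinocak, J. Swaminathan, and S. Tayur. On bipartite and multipartite clique problems. *Journal of Algorithms*, 41: 388–403, 2001.

[7] A. Dhawan, E. C. Kızıldağ, and N. Maitra. Sharp online hardness for large balanced independent sets. arXiv:2508.20785, 2025.

[8] D. Matula. The largest clique size in a random graph. Technical Report CS 7608, Southern Methodist University, 1976.

[9] X. Sun and A. B. Nobel. On the size and recovery of submatrices of ones in a random binary matrix. *Journal of Machine Learning Research*, 9: 2431–2453, 2008. Numbering here follows the manuscript of 21 May 2008.

[10] M. Zhukovskii. Sharp thresholds for spanning regular subgraphs. arXiv:2502.14794, 2025.
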